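# A Criterion for the Global Mean Square Error Expansion of Fuzzy Set and Kernel Regression Estimators

Claude

*Autonomous unpublished manuscript*

We study when the pointwise mean square error expansion of the fuzzy set regression estimator remains true over the whole design distribution. The regression function $r$ is bounded with a bounded Lipschitz gradient, the conditional variance is bounded, and the thinning function is radially nonincreasing with compact support. Suppose that the design density $f$ on $\mathbb R^d$ is positive almost everywhere on a compact support and, if $d\ge2$, that $f^3$ is integrable. Then the expansion holds if and only if $\operatorname{div}(f\nabla r)/f$ is square integrable with respect to the design. It holds for all such $r$ if and only if $f$ has finite Fisher information. We also find the exact condition that replaces the assumption on the support, and a corrected expansion for log-concave designs with finite Fisher information. These results cover the Nadaraya-Watson estimator as well. Finally, contrary to an earlier claim, the optimal error constant of every fuzzy set estimator exceeds that of the Epanechnikov kernel estimator. On the line, the smallest ratio is about $1.060$.

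## 1. Introduction

A regression function can be estimated by retaining each observation at random, with a probability that depends on its distance to the point of estimation, and averaging the retained responses. This fuzzy set method was proposed for densities by Falk and Liese [1] and carried over to regression by Fajardo et al. [2]. The main theorem of Fajardo [3, Theorem 3.1] states that, on the real line,

$$\mathbb E[\widehat r_n(x)-r(x)]^2=\frac{V(x)}{nb_n}+b_n^4B^2(x)+o\Big(b_n^4+\frac1{nb_n}\Big).\tag{1.1}$$

Here $x$ is a fixed point with $f(x)>0$, the response is bounded, and $f$, $r$ and the conditional second moment have two continuous derivatives near $x$. The optimal bandwidth and the comparison with kernel estimators are obtained in [3] by integrating the two leading terms and discarding the remainder. That step is not justified by (1.1), which is not uniform where $f$ is small. Boundary points were later treated in [4] by modifying the estimator.

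The same difficulty occurs for the Nadaraya-Watson estimator. The classical integrated theory uses a weight function supported where $f$ is bounded below (see, e.g., Härdle and Marron [5]). Comte and Marie [6] bound the risk over $\{f\ge m_n\}$, at the cost of a factor $m_n^{-2}$. Györfi et al. [7, Chapter 5] and Kohler et al. [8] integrate over the whole design, but obtain rates for smoothness at most one, without exact constants. Hengartner and Linton [9] treat isolated zeros and poles of $f$ pointwise. For density estimation, where there is no random denominator, a square integrable weak second derivative suffices for the integrated expansion (see Kabgani and Lotfian [10] for a recent account). We know of no necessary and sufficient condition for either regression estimator.

In this paper we prove (1.1), in every dimension and for both estimators, with a remainder that is small after integration over the whole design. We assume bounded conditional variance and a bounded $r$ with a bounded Lipschitz gradient. The density need not be continuous, bounded, or bounded below. For radially nonincreasing thinning functions with compact support, two conditions suffice, one for the bias and one for the variance. We prove that both are necessary, for every density on the line and, when $d\ge2$, for every density with $f^3$ locally integrable.

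We also solve the problem of the best thinning function. The solution shows that the superiority over kernel estimators asserted in [3, (3.30)] does not hold.

Section 2 introduces the estimators and the conditions. Section 3 states the results, Section 4 gives examples and numerical constants, and Section 5 contains the proofs.

## 2. The Estimators and the Conditions on the Model

In this section we fix the notation and discuss the hypotheses.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $\mathbb EY^2<\infty$. The law $\mu$ of $X$ has density $f$. We put

$$r(x)=\mathbb E[Y\mid X=x],\qquad\sigma^2(x)=\operatorname{Var}[Y\mid X=x],\qquad D=\{f>0\}.$$

We write $|E|$ for Lebesgue measure, $S(x,h)$ for a closed ball, and $\omega_d=|S(0,1)|$. The bandwidth is $b=b_n$, and we set $N=nb^d$ and $t_n=n^{-1/(d+4)}$.

*Definition 2.1.* Let $\varphi:\mathbb R^d\to[0,1]$ be measurable, and let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the data. Put

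$$\widehat r_n(x)=\frac{\sum_iW_iY_i}{\sum_iW_i},\qquad 0/0=0.\tag{2.1}$$

The *fuzzy set estimator* has $W_i=\mathbb 1\{U_i\le\varphi((X_i-x)/b)\}$, and for it we set $\kappa=1$. The *kernel estimator* has $W_i=\varphi((X_i-x)/b)$, and for it we set $\kappa=2$.

Unless one estimator is specified, every statement applies to both. Define

$$\psi=\frac{\varphi}{\int\varphi},\qquad\Sigma=\int uu^{T}\psi(u)\,du,\qquad R_\kappa=\frac{\int\varphi^\kappa}{(\int\varphi)^2},$$

$$\bar f_h(x)=\frac{\mu(S(x,h))}{\omega_dh^d},\qquad j_h=\frac f{h^4+\bar f_h},\qquad J(h)=\int j_h(x)\,dx.$$

Our results draw on the hypotheses below.

**(H1)** $\varphi$ is even, vanishes for $|u|>A$, and is at least $c_0>0$ for $|u|\le\delta$, where $0<\delta\le1\le A$.

**(H2)** $\varphi(u)$ is a nonincreasing function of $|u|$.

**(H3)** $b_n\to0$ and $nb_n^d\to\infty$.

**(H4)** $\sigma^2$ is bounded, and $r$ has a bounded version on $\mathbb R^d$ with a bounded Lipschitz gradient. We fix this version.

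**(H5)** $\operatorname{div}(f\Sigma\nabla r)=f\ell$ in the sense of distributions on $\mathbb R^d$, for some $\ell\in L^2(\mu)$.

**(H6)** $|D|<\infty$ and $J(h)\to|D|$ as $h\to0$.

**(H7)** $f^3$ is locally integrable on the open set $\Omega=\{\nabla r\ne0\}$.

*Remark 2.2.* The design has finite Fisher information, written $I(f)<\infty$, if its distributional gradient is $f\zeta$ with $|\zeta|\in L^2(\mu)$. Equivalently, $\sqrt f$ belongs to the Sobolev space $H^1(\mathbb R^d)$. Together with (H4), this implies (H5), with

$$\ell=\operatorname{tr}(\Sigma\nabla^2r)+\nabla r^T\Sigma\nabla f/f.$$

By Lebesgue's differentiation theorem, $j_h\to\mathbb 1_D$ almost everywhere. Hence, by Scheffé's lemma, (H6) says exactly that $j_h\to\mathbb 1_D$ in $L^1(\mathbb R^d)$. This requires no smoothness, as the next statement shows.

**Proposition 2.3.** *If $\operatorname{supp}\mu$ is bounded, then $\limsup_{h\to0}J(h)<\infty$. If, in addition, $f>0$ Lebesgue almost everywhere on $\operatorname{supp}\mu$, then (H6) holds.*

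## 3. Statistical Methodology

In this section we state the expansion and its converse, and then optimize the bandwidth and the thinning function. Let

$$M_n(x)=\mathbb E[\widehat r_n(x)-r(x)]^2,\qquad\mathrm{IMSE}=\int M_n\,d\mu.$$

On $D$, define

$$V=\frac{R_\kappa\sigma^2}{f},\qquad B=\ell-\tfrac12\operatorname{tr}(\Sigma\nabla^2r).\tag{3.1}$$

**Theorem 3.1.** *Assume (H1) and (H3).*

*(a) Suppose that $f(x)>0$ and that, at the point $x$, $f$ is differentiable, $r$ is twice differentiable and $\sigma^2$ is continuous. With $\ell(x)$ given by the formula in Remark 2.2,*

$$M_n(x)=\frac{V(x)}{nb^d}+b^4B^2(x)+o\Big(b^4+\frac1{nb^d}\Big).$$

*(b) Assume (H4), (H6), and one of the following:*

$$\text{(H2) and (H5) hold},\qquad\text{or}\qquad I(f)<\infty.\tag{3.2}$$

*Then*

$$\int\Big|M_n-\frac V{nb^d}-b^4B^2\Big|\,d\mu=o\Big(b^4+\frac1{nb^d}\Big).\tag{3.3}$$

*If (H6) is weakened to $\limsup_{h\to0}J(h)<\infty$, one still has $\mathrm{IMSE}=O(b^4+1/(nb^d))$.*

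Part (a), with $d=\kappa=1$, contains [3, Theorem 3.1]. Its kernel version is classical. The main assertion is (b), and the next two theorems show that its conditions are sharp.

**Theorem 3.2.** *Assume (H1) and (H4), and suppose that (H5) fails.*

*(a) If (H7) holds and $\int\sigma^2d\mu>0$, then $n^{4/(d+4)}\,\mathrm{IMSE}\to\infty$ for every bandwidth sequence satisfying (H3).*

*(b) If $d=1$, or if (H7) holds, then $n^{4/(d+4)}\,\mathrm{IMSE}$ is unbounded whenever $b_n\asymp t_n$.*

Consequently, under (H1), (H2), (H4), (H6), and also (H7) when $d\ge2$, three properties are equivalent: condition (H5); the expansion (3.3) for all bandwidths satisfying (H3); and the mere rate $\mathrm{IMSE}=O(n^{-4/(d+4)})$ at $b_n=t_n$.

**Theorem 3.3.** *Assume (H1). Let $f$ be any density on $\mathbb R$, or a density on $\mathbb R^d$ with $f^3$ locally integrable. The following are equivalent.*

*(i) For every response satisfying (H4), the functions $n^{4/(d+4)}M_n$, computed with $b_n=t_n$, converge in $L^1(\mu)$.*

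*(ii) $I(f)<\infty$ and (H6) holds.*

*In that case (3.3) holds for all responses satisfying (H4) and all bandwidths satisfying (H3).*

Condition (H6) excludes the normal design, for which $\int V\,d\mu$ is usually infinite. For log-concave designs, the correct formula is obtained by truncating this integral.

**Theorem 3.4.** *Assume (H1), (H3), (H4) and (3.2), and let $f$ be log-concave. With $D_n=\{f>1/(nb^d)\}$,*

$$\mathrm{IMSE}=\frac{R_\kappa}{nb^d}\int_{D_n}\sigma^2dx+b^4\int B^2d\mu+o\Big(b^4+\frac{|D_n|}{nb^d}\Big).\tag{3.4}$$

We turn to the bandwidth. Under the hypotheses of (3.3), suppose that $\mathcal V=R_\kappa\int_D\sigma^2dx$ and $\mathcal B=\int B^2d\mu$ are positive. Minimizing $\mathcal V/(nb^d)+\mathcal Bb^4$ gives the asymptotically best bandwidth among those satisfying (H3), and the leading term of its error:

$$b_n^*=\Big[\frac{d\,\mathcal V}{4n\mathcal B}\Big]^{1/(d+4)},\qquad\mathrm{IMSE}^*=\frac{d+4}{d}\,\mathcal B^{d/(d+4)}\Big[\frac{d\,\mathcal V}{4n}\Big]^{4/(d+4)}.\tag{3.5}$$

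We compare the fuzzy set estimator based on $\varphi$ with the kernel estimator based on the Epanechnikov function [11] that has the same matrix $\Sigma$, namely

$$\varphi_E(u)=\Big(1-\frac{u^T\Sigma^{-1}u}{d+4}\Big)_+.$$

**Corollary 3.5.** *Assume (H1), (H4), (H6), (3.2) and $\mathcal V,\mathcal B>0$. Then*

$$\frac{\mathrm{IMSE}^*[\text{fuzzy},\varphi]}{\mathrm{IMSE}^*[\text{kernel},\varphi_E]}\ge\Big[\frac12\Big(\frac{d+4}{d+2}\Big)^{1+d/2}\Big]^{4/(d+4)}>1.\tag{3.6}$$

*The first inequality is an equality if and only if $\varphi$ is almost everywhere the indicator of $\{u^T\Sigma^{-1}u\le d+2\}$.*

Thus the best fuzzy neighborhood is an ordinary set, and the bound in (3.6) is the familiar efficiency ratio of the uniform kernel.

*Remark 3.6.* For $d=1$, the left side of (3.6) is also the ratio of the constants (3.7) and (3.15) of [3]. Hence [3, (3.30)] is false. The function $(1-(16u/25)^2)_+$ proposed there has $\Sigma=125/256$, so it violates the constraint $\Sigma\le1/5$ imposed in [3, (3.26)]. Its true ratio is $(5/4)^{4/5}$.

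## 4. Examples

Table 1 is computed from (3.5). Its entries do not depend on the model or on the scale of $\varphi$.

**Table 1:** $\mathrm{IMSE}^*$ relative to the Epanechnikov kernel estimator, $d=1$.

| $\varphi(u)$ | Fuzzy set estimator | Kernel estimator |
|---|---|---|
| $\mathbb 1_{[-1,1]}(u)$ | 1.060 | 1.060 |
| $(1-u^2)_+$ | 1.195 | 1 |
| $(1-\lvert u\rvert)_+$ | 1.399 | 1.011 |

In the following examples we assume (H1)–(H4).

*Example 4.1 (beta designs).* For the beta density with parameters $p,q>0$, Proposition 2.3 gives (H6). On $(0,1)$,

$$\frac{(fr')'}f=r''+r'\Big(\frac{p-1}x-\frac{q-1}{1-x}\Big).$$

Condition (H5) requires this function to be in $L^2(\mu)$ and $fr'$ to tend to zero at both endpoints. So the expansion holds exactly when $p>2$ or $r'(0)=0$, and also $q>2$ or $r'(1)=0$. The model simulated in [3] has $p=q=1$ and $r'(0)\ne0$. By Theorem 3.2(a), the rate $n^{-4/5}$ is not attained in that model. This is the usual boundary effect.

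*Example 4.2 (a rough design).* Let $f(x)=f_1(x_1)f_2(x_2)$, where $f_1$ is the beta density with $p=q=3$ and $f_2$ is any almost everywhere positive density on $[0,1]$. If $r$ depends only on $x_1$, then (H5) and (H6) hold. Hence so does (3.3), although $f_2$ may be unbounded on every subinterval.

*Example 4.3 (normal design).* Let $X$ be standard normal, let $\sigma^2>0$ be constant, and suppose $\mathcal B>0$. Then $|D_n|\sim\omega_d(2\log N)^{d/2}$. By (3.4), an optimal bandwidth satisfies $\log N\sim4\log n/(d+4)$. Therefore (3.5) holds with

$$\mathcal V=R_\kappa\sigma^2\omega_d\Big(\frac{8\log n}{d+4}\Big)^{d/2}.$$

On the line, the optimal error has order $n^{-4/5}(\log n)^{2/5}$.

*Example 4.4 (smoothness and compact support do not imply (H6)).* Fix a nonzero $\eta\in C_c^\infty(-1,1)$. We place bumps in $(0,1)$ in stages $k\ge1$, starting from $h_0=1$. Choose $h_k\le\min(2^{-5k},h_{k-1}^2)$ so small that $(0,1)$ contains $\lfloor1/(10h_k)\rfloor$ disjoint intervals of length $4h_k$ that miss the earlier bumps. At the center $z$ of each, place the bump

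$$2^kh_k^4\,\eta^2\big(2^k(x-z)/h_k\big).$$

The construction can be continued, because the bumps occupy intervals of total length at most $1/5$. Let $f$ be their normalized sum. Since $\sum2^{4k}h_k$ and $\sum4^kh_k^2$ are finite, $f\in C^3$ and $I(f)<\infty$.

Let $E_k$ be the set occupied at stage $k$. Each of its bumps has mass of order $h_k^5$, and all later stages together have mass $O(h_k^8)$. Thus $\bar f_{h_k}=O(h_k^4)$ on $E_k$, while $\mu(E_k)\asymp h_k^4$. Hence $\int_{E_k}j_{h_k}$ is bounded below although $|E_k|\to0$, and (H6) fails.

## 5. Proofs of the Results

The letters $c$ and $C$ denote positive constants independent of $n$, whose values may change. We take $b\le1$. We use dominated convergence in its extended form: if $g_n\to g$ almost everywhere and $|g_n|\le G_n$, where $G_n$ converges in $L^1$, then $g_n\to g$ in $L^1$.

Put

$$f_b(x)=\int\psi(u)f(x+bu)\,du,\qquad\alpha=\mathbb EW_1=b^df_b\int\varphi,\qquad\lambda=n\alpha.$$

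By (H1), $\lambda\ge cN\bar f_{\delta b}>0$ on $\operatorname{supp}\mu$. There we define

$$\beta(x)=\frac1{f_b(x)}\int\psi(u)[r(x+bu)-r(x)]f(x+bu)\,du,\qquad\gamma(x)=\frac{\mathbb E[W_1^2\sigma^2(X_1)]}{\alpha}.$$

### 5.1. Estimates at a Fixed Point

**Lemma 5.1.** *Suppose that $\alpha(x)>0$ and $|r(x)|\le L$, and that $|r(y)-r(x)|\le Lb$ and $\sigma^2(y)\le L$ on $S(x,Ab)$. Then $M_n(x)=\beta^2+\Gamma+\mathcal E$, where*

$$|\Gamma|\le\frac C{1+\lambda},\qquad\Big|\Gamma-\frac\gamma\lambda\Big|\le\frac C{\lambda^{3/2}},\qquad|\mathcal E|\le Cb\Big(\beta^2+\frac1{1+\lambda}\Big).\tag{5.1}$$

*Moreover,*

$$|\beta|\le M_n^{1/2}+Cb\lambda^{-1/2}.\tag{5.2}$$

*The constants depend only on $L$.*

*Proof.* Let $T=\sum W_i$. Since $0\le W_i\le1$, we have $\operatorname{Var}T\le\lambda$, and Chernoff's inequality gives $\mathbb P(T\le\lambda/2)\le e^{-\lambda/8}$. Set

$$G=\sum W_i^2\sigma^2(X_i),\qquad Z=\frac1T\sum W_i[r(X_i)-r(x)-\beta],$$

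with $Z=G/T^2=0$ when $T=0$. Conditioning on all the $X_i$ and $U_i$ gives

$$M_n=\mathbb E[G/T^2]+\mathbb E[(\beta+Z)^2;T>0]+r^2(x)\,\mathbb P(T=0).\tag{5.3}$$

We take

$$\Gamma=\mathbb E[G/T^2]+(r^2(x)-\beta^2)\,\mathbb P(T=0),\qquad\mathcal E=2\beta\,\mathbb EZ+\mathbb EZ^2.$$

The summands in the numerator of $Z$ are centered, with variance at most $4L^2b^2\alpha$. Also $|Z|\le2Lb$. Splitting according to whether $T>\lambda/2$, we obtain

$$\mathbb EZ^2\le4L^2b^2\min\{1,\,4/\lambda+e^{-\lambda/8}\}\le Cb^2/(1+\lambda).$$

Since $2|\beta\,\mathbb EZ|\le b\beta^2+b^{-1}\mathbb EZ^2$, the bound on $\mathcal E$ follows. Taking $L^2(\mathbb P)$ norms in $\beta=(\beta+Z)\mathbb 1_{T>0}-Z+\beta\mathbb 1_{T=0}$ gives (5.2).

Next, $\mathbb EG=\lambda\gamma$ and $G\le L\min(T,T^2)$. Hence $|G/T^2-G/\lambda^2|$ is at most $3L|T-\lambda|/\lambda^2$ if $T>\lambda/2$, and at most $L$ otherwise. Thus

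$$|\Gamma-\gamma/\lambda|\le3L\lambda^{-3/2}+Ce^{-\lambda/8}\le C\lambda^{-3/2}.$$

Together with $\gamma\le L$ and $|\Gamma|\le C$, this proves the first bound in (5.1). ∎

Observe that

$$\frac{N\gamma}\lambda=\frac{\int\varphi^\kappa(u)\,(\sigma^2f)(x+bu)\,du}{(\int\varphi)^2f_b^2(x)}.\tag{5.4}$$

Suppose that (H3) holds, that $x\in D$ is a Lebesgue point of $f$ and $\sigma^2f$, and that the lemma applies at $x$ with a fixed $L$. Then

$$\lambda/N\to f(x)\int\varphi,\qquad N\Gamma\to V(x).\tag{5.5}$$

Under (H4), a single $L$ serves for all $x$.

### 5.2. The Integrated Bias

The next limit is known for smooth positive densities from the study of graph Laplacians (Hein et al. [12]). The function $\Psi$ below is the "shadow" kernel of the mean shift method (Cheng [13]). The covering argument for $P_b$ comes from the theory of universal consistency (Devroye and Wagner [14]).

**Lemma 5.2.** *Under (H1), (H4) and (3.2), $b^{-2}\beta\to B$ in $L^2(\mu)$ as $b\to0$.*

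*Proof.* For almost every $x\in D$, $\nabla r$ is differentiable at $x$, and the probability densities $\pi(u)=\psi(u)f(x+bu)/f_b(x)$ converge to $\psi$ in $L^1$. Write

$$r(x+bu)-r(x)=b\,u\cdot\nabla r(x)+b^2\rho_1=b\,u\cdot\nabla r(x+bu)-b^2\rho_2.$$

Both remainders are uniformly bounded for $|u|\le A$. At the points just described, both tend to $\frac12u^T\nabla^2r(x)u$, uniformly in such $u$. Therefore

$$\int\rho_i\,\pi\,du\to\tfrac12\operatorname{tr}(\Sigma\nabla^2r)\quad\text{in }L^2(\mu),\qquad i=1,2.\tag{5.6}$$

*Case 1: (H2) and (H5) hold.* Here $\psi(u)=p(|u|)$ with $p$ nonincreasing, and $\Sigma$ is $\varsigma$ times the identity. Let

$$\Psi(u)=\varsigma^{-1}\int_{|u|}^\infty t\,p(t)\,dt.$$

This function is Lipschitz with compact support. It satisfies $\Sigma\nabla\Psi=-u\psi$ almost everywhere, $0\le\Psi\le C\psi$, and $\int\Psi=-\int u_1\partial_1\Psi=1$. By mollification, (H5) may be tested against $\Psi((\cdot-x)/b)$. This gives

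$$\frac1b\int u\cdot\nabla r(x+bu)\,\pi(u)\,du=P_b\ell(x),\qquad P_bg(x)=\frac{\int\Psi(u)(fg)(x+bu)\,du}{f_b(x)}.$$

By (5.6), it remains to show that $P_b\ell\to\ell$ in $L^2(\mu)$. Since $\Psi\le C\psi$, Jensen's inequality yields

$$\int(P_bg)^2d\mu\le C\int g^2(y)\Big[\int\frac{\varphi((y-x)/b)}{\alpha(x)}\,\mu(dx)\Big]\mu(dy).$$

Cover $S(y,Ab)$ by a bounded number of sets $E$ of diameter at most $\delta b$. On each of them $\alpha\ge c_0\mu(E)$, so the bracket is bounded. Thus the operators $P_b$ are uniformly bounded on $L^2(\mu)$. For continuous $g$ with compact support, $P_bg\to g$ boundedly and $\mu$-almost everywhere. Such functions are dense, and the claim follows.

*Case 2: $I(f)<\infty$.* Let $s=\sqrt f\in H^1$, and put

$$m_b=\int u\,\pi(u)\,du,\qquad\Delta_b=\frac{s(x+bu)-s(x)}b,\qquad e_b=\Big(\int\psi\Delta_b^2\,du\Big)^{1/2}.$$

By (5.6) and Remark 2.2, it suffices to prove that $sm_b/b\to2\Sigma\nabla s$ in $L^2(D,dx)$. We have $\Delta_b\to u\cdot\nabla s$ in $L^2(dx\otimes\psi\,du)$, so $e_b^2$ converges in $L^1(dx)$. Expanding $f(x+bu)=(s+b\Delta_b)^2$ gives

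$$\frac{sm_b}b=\frac1{f_b}\Big[2s^2\int u\psi\Delta_b\,du+bs\int u\psi\Delta_b^2\,du\Big].\tag{5.7}$$

If $be_b\le s/2$, Minkowski's inequality gives $f_b\ge s^2/4$, and (5.7) has norm at most $10Ae_b$. Otherwise, $|m_b|\le A$ gives $|sm_b/b|\le2Ae_b$.

Every sequence $b\to0$ has a subsequence along which $\Delta_b(x,\cdot)\to u\cdot\nabla s(x)$ in $L^2(\psi\,du)$ for almost every $x$. Along it, (5.7) tends to $2\Sigma\nabla s$ almost everywhere on $D$. Dominated convergence completes the proof. ∎

### 5.3. Proofs of Proposition 2.3 and Theorem 3.1

*Proof of Proposition 2.3.* If $z\in S(x,h/2)$, then $S(z,h/2)\subset S(x,h)$. Fubini's theorem therefore gives, for every Borel set $E$,

$$\int_E\frac{d\mu}{\bar f_h}\le2^d\int\frac{\mu(E\cap S(z,h/2))}{\mu(S(z,h/2))}\,dz\le2^d\,|E+S(0,h/2)|.\tag{5.8}$$

Taking $E=\operatorname{supp}\mu$ proves the first assertion.

For the second, fix a sequence $h\to0$ and $\varepsilon>0$. By Egorov's theorem, there is $E\subset D$ with $|E|<\varepsilon$ such that $j_h\to1$ uniformly on $D\setminus E$. The middle integrand in (5.8) is at most one and vanishes outside a fixed bounded set. It tends to $\mathbb 1_E$ almost everywhere on $D$, and to zero outside $\operatorname{supp}\mu$. These two sets cover almost all of $\mathbb R^d$. Hence $\limsup J(h)\le|D|+2^d\varepsilon$. Fatou's lemma gives $\liminf J(h)\ge|D|$. ∎

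*Proof of Theorem 3.1.* For (a), expand $r$ to second order and $f$ to first order at $x$. Since $\int u\psi=0$, we obtain $\beta=b^2B(x)+o(b^2)$. Lemma 5.1 applies at $x$ for small $b$, and (5.5) gives the result.

For (b), let $\epsilon_n=b^4+1/N$. We have $\lambda\ge cN\bar f_{\delta b}$ and $(\delta b)^4+\bar f_{\delta b}\le\epsilon_n(1+N\bar f_{\delta b})$. Consequently,

$$\frac f{1+\lambda}\le C\epsilon_n\,j_{\delta b}.\tag{5.9}$$

If $\limsup J(h)<\infty$, Lemmas 5.1 and 5.2 now give

$$\int|\beta^2-b^4B^2|\,d\mu=o(b^4),\qquad\int|\mathcal E|\,d\mu=O(b\epsilon_n),\qquad\int|\Gamma|\,d\mu=O(\epsilon_n).$$

This proves the last assertion of (b).

The function $\epsilon_n^{-1}f\,|\Gamma-V/N|$ tends to zero almost everywhere on $D$, by (5.5) and $\epsilon_n^{-1}\le N$. By (5.1) and (5.9), it is at most $C(j_{\delta b}+\mathbb 1_D)$. Under (H6), this bound converges in $L^1$. Hence $\int|\Gamma-V/N|\,d\mu=o(\epsilon_n)$, and (3.3) follows. ∎

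### 5.4. Proofs of Theorems 3.2 and 3.3

The converse rests on the antisymmetric function

$$k(x,y)=\varphi\Big(\frac{y-x}b\Big)[r(y)-r(x)],\qquad\text{for which}\quad\int k(x,y)\,\mu(dy)=\alpha(x)\beta(x).$$

Recovering a derivative from a nonlocal bound is in the spirit of Bourgain et al. [15]. The duality step follows Huber's treatment of Fisher information [16, Chapter 4].

We also use the commutator lemma of DiPerna and Lions [17, Lemma II.1], in the following form. Let $v$ be a Lipschitz vector field and let $w\in L^p_{\rm loc}(\Omega)$, $p>1$. Define the distribution $v\cdot\nabla w=\operatorname{div}(wv)-w\operatorname{div}v$. Then, for standard mollifiers $\eta_\varepsilon$,

$$v\cdot\nabla(w*\eta_\varepsilon)-(v\cdot\nabla w)*\eta_\varepsilon\to0\quad\text{in }L^1_{\rm loc}(\Omega).\tag{5.10}$$

**Lemma 5.3.** *Assume (H1), (H3), (H4) and (H7). If $b_n\ge ct_n$ and $\mathrm{IMSE}\le Cb_n^4$ along a subsequence, then (H5) holds.*

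*Proof.* We work along the subsequence. Put $v=\Sigma\nabla r$, and let $\xi\in C_c^\infty(\Omega)$. Antisymmetry of $k$ gives

$$\iint\psi(u)\,\frac{r(x+bu)-r(x)}b\,\frac{\xi(x+bu)-\xi(x)}b\,f(x+bu)f(x)\,du\,dx=-\frac2{b^2}\int\xi f_b\beta\,d\mu.$$

Translations are continuous in $L^2_{\rm loc}(\Omega)$, so the left side tends to $\int f^2v\cdot\nabla\xi\,dx$. By (5.2), the modulus of the right side is at most

$$\frac{2\,\mathrm{IMSE}^{1/2}}{b^2}\Big(\int\xi^2f_b^2f\,dx\Big)^{1/2}+\frac C{(Nb^2)^{1/2}}\int|\xi|f_b^{1/2}f\,dx.$$

Here $Nb^2\ge ct_n^{-2}\to\infty$, and $f_b\to f$ in $L^3_{\rm loc}(\Omega)$. Thus, with $C$ independent of $\xi$,

$$\Big|\int f^2v\cdot\nabla\xi\,dx\Big|\le C\,\|\xi f^{3/2}\|_{L^2(dx)}.$$

By the Hahn-Banach and Riesz theorems, $\operatorname{div}(f^2v)=f^{3/2}g$ on $\Omega$ for some $g\in L^2(\Omega,dx)$.

We next pass from $f^2$ to $f$. For $w=f^2\in L^{3/2}_{\rm loc}(\Omega)$, we have

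$$v\cdot\nabla w=H:=f^{3/2}g-f^2\operatorname{div}v\in L^1_{\rm loc}(\Omega).$$

Fix $\theta>0$, apply the ordinary chain rule to $(w*\eta_\varepsilon+\theta)^{1/2}$, and let $\varepsilon\to0$. By (5.10),

$$v\cdot\nabla(f^2+\theta)^{1/2}=\frac H{2(f^2+\theta)^{1/2}}.$$

The right side is dominated by the integrable function $\sqrt f\,|g|+Cf$. Letting $\theta\to0$, we obtain

$$\operatorname{div}(fv)=\tfrac12\big(\sqrt f\,g+f\operatorname{div}v\big)=f\ell\quad\text{on }\Omega,$$

with $\ell\in L^2(\mu)$. Set $\ell=0$ outside $\Omega$.

It remains to extend this identity to $\mathbb R^d$. Let $\xi\in C_c^\infty(\mathbb R^d)$ and $\chi_\varepsilon=\min\{1,(|\nabla r|/\varepsilon-1)_+\}$. The function $\xi\chi_\varepsilon$ is Lipschitz with compact support in $\Omega$, so it is an admissible test function. Almost everywhere,

$$|v\cdot\nabla\chi_\varepsilon|\le C\,\mathbb 1\{\varepsilon\le|\nabla r|\le2\varepsilon\}\to0.$$

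Also $\chi_\varepsilon\to\mathbb 1_\Omega$, and $v=0$ outside $\Omega$. Dominated convergence gives $-\int fv\cdot\nabla\xi\,dx=\int f\ell\xi\,dx$, which is (H5). ∎

On the line, the rate of convergence itself forces (H7).

**Lemma 5.4.** *Let $d=1$, and assume (H1) and (H4). If $b_n\asymp n^{-1/5}$ and $\mathrm{IMSE}=O(b_n^4)$, then $f$ is locally essentially bounded on $\Omega$.*

*Proof.* Let $x_0\in\Omega$. Replacing $Y$ by $-Y$ if necessary, suppose that $r'(x_0)>0$. Choose Lebesgue points $z_-<x_0<z_+$ of $f$ such that $r'\ge c$ on a neighborhood of $[z_-,z_+]$. Then

$$\mu([z_\pm-h,z_\pm+h])\le Ch\qquad(h>0).\tag{5.11}$$

Let $\nu$ be the restriction of $\mu$ to $[z_-,z_+]$, which we may assume to be nonzero. Let $Q(h)=\max_x\nu([x,x+h])$ be its concentration function.

Take $n$ large and put $q=Q(\delta b)$. Covering $[z_-,z_+]$ by intervals of length $\delta b$ shows that $q\ge cb$. Together with (5.11), this gives $\alpha\le Cq$ on $[z_-,z_+]$.

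Choose an interval $K$ of length $\delta b$ with $\nu(K)=q$. Let $z$ divide it into two parts of $\nu$-mass $q/2$, and put $E=[z_-,z]$. The integral of $k$ over $E\times E$ vanishes, so

$$\int_E\alpha\beta\,d\mu=\int_E\int_{y>z}k\,\mu(dy)\mu(dx)+\int_E\int_{y<z_-}k\,\mu(dy)\mu(dx).\tag{5.12}$$

In the last term, only points within $Ab$ of $z_-$ contribute, and $|k|\le Cb$. By (5.11), that term is $O(b^3)$.

In the first term on the right, $k\ge0$, and $k\ge c(y-x)$ when $x,y\in K$. So that term is at least

$$c\iint_{x,y\in K,\ x<z<y}(y-x)\,\nu(dx)\nu(dy)=\frac{cq}2\int_K|x-z|\,\nu(dx).$$

By (5.2), the modulus of the left side of (5.12) is at most $Cq\,\mathrm{IMSE}^{1/2}+Cb\sqrt{q/n}$. Since $q\ge cb$ and $n\asymp b^{-5}$, both this bound and $b^3$ are $O(qb^2)$. We conclude that

$$\int_K|x-z|\,\nu(dx)\le Cb^2.$$

Markov's inequality, applied outside $[z-h/4,z+h/4]$, now gives

$$Q(\delta b_n)\le Q(h/2)+Cb_n^2/h\qquad(h>0).$$

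For every small $h$, there is an $n$ with $h\le\delta b_n\le Ch$. Hence $Q(h)\le Q(h/2)+Ch$. Since $\nu$ has a density, $Q(0+)=0$, and iteration yields $Q(h)\le2Ch$. Thus $f\le2C$ almost everywhere on $[z_-,z_+]$. ∎

*Proof of Theorem 3.2.* Part (b) follows from Lemmas 5.3 and 5.4.

For (a), suppose that $\mathrm{IMSE}\le Ct_n^4$ along a subsequence. For small $b$, Lemma 5.1 gives $M_n\ge\Gamma-Cb/(1+\lambda)$. By (5.5), $\liminf NM_n\ge V$ almost everywhere on $D$. Fatou's lemma then gives

$$\liminf N\cdot\mathrm{IMSE}\ge R_\kappa\int_D\sigma^2dx>0.$$

So $b_n\ge ct_n$ along the subsequence, and therefore $\mathrm{IMSE}\le Cb_n^4$ there. Lemma 5.3 yields (H5), a contradiction. ∎

*Proof of Theorem 3.3.* Theorem 3.1(b) shows that (ii) implies (3.3), and hence (i).

Assume (i). By Theorem 3.2(b), condition (H5) holds for $r(x)=\sin x_j$ and for $r(x)=\cos x_j$. Let $\partial$ denote the distributional derivative along the $j$th column of $\Sigma$. Then

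$$\partial f=\cos x_j\;\partial(f\cos x_j)+\sin x_j\;\partial(f\sin x_j)$$

is $f$ times an element of $L^2(\mu)$. Since $\Sigma$ is invertible and $j$ is arbitrary, $I(f)<\infty$.

Now take $r\equiv\sigma^2\equiv1$ and $b=t_n$. Let $\tau$ be the number of $X_i$ in $S(x,Ab)$. By (5.3) and the Cauchy-Schwarz and Jensen inequalities,

$$M_n(x)\ge\mathbb E\frac1{1+\tau}\ge\frac1{1+n\mu(S(x,At_n))}.$$

For small $h$, choose $n$ with $At_n\le h\le2At_n$. The last bound gives $j_h\le Ct_n^{-4}M_nf$. By (i), the right side converges in $L^1(dx)$ as $h\to0$. Dominated convergence shows that $j_h\to\mathbb 1_D$ in $L^1$, which is (H6). ∎

### 5.5. Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Place the origin in the interior of $D$, so that $f$ is bounded below on some ball $S(0,\rho)$. Like every log-concave density, $f$ satisfies $f(x)\le Ce^{-c|x|}$. For large $n$, the set $D_n$ is therefore convex, contains $S(0,\rho)$, and has volume $O((\log N)^d)$.

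Put $P=Nf(0)$, which tends to infinity. Fix $0<\varepsilon<1/4$, and let $K_n=(1-\varepsilon)D_n$. Concavity of $\log f$ along rays gives

$$Nf\ge P^\varepsilon\ \text{ on }K_n,\qquad Nf\le P^{1-t}\ \text{ outside }tD_n\quad(t>1).$$

The second inequality implies

$$N\mu(D_n^c)\le d\,|D_n|\int_1^\infty t^{d-1}P^{1-t}\,dt=o(|D_n|).$$

By convexity, the $\varepsilon\rho$-neighborhood of $D_n\setminus K_n$ lies in $(1+\varepsilon)D_n\setminus(1-2\varepsilon)D_n$. Apply (5.8), with $h=\delta b$, to $D_n$ and to $D_n\setminus K_n$. We obtain, with $C$ independent of $\varepsilon$,

$$\int\frac{d\mu}{1+\lambda}\le\frac{C|D_n|}N,\qquad\int_{K_n^c}\frac{d\mu}{1+\lambda}\le(C\varepsilon+o(1))\frac{|D_n|}N.\tag{5.13}$$

By Lemmas 5.1 and 5.2, it remains to prove

$$\int\Gamma\,d\mu=\frac{R_\kappa}N\int_{D_n}\sigma^2dx+o\Big(b^4+\frac{|D_n|}N\Big).\tag{5.14}$$

Passing to subsequences, we may assume that $b\log N\ge c$ or that $b\log N\to0$. In the first case $|D_n|/N=o(b^4)$, and (5.14) follows from (5.13).

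In the second case, note that $\log f$ is concave on $D_n$ with oscillation $O(\log N)$. Since $(1-\varepsilon/2)D_n+S(0,\varepsilon\rho/2)\subset D_n$, it is Lipschitz on $(1-\varepsilon/2)D_n$ with constant $O(\varepsilon^{-1}\log N)$. Hence $f(x+bu)/f(x)\to1$ and $\lambda(x)\to\infty$, uniformly for $x\in K_n$ and $|u|\le A$. By (5.1) and (5.4), uniformly on $K_n$,

$$Nf(x)\Gamma(x)=\Big(\int\varphi\Big)^{-2}\int\varphi^\kappa(u)\,\sigma^2(x+bu)\,du+o(1).$$

Each translate $K_n+bu$ is a subset of $D_n$ of volume $(1-\varepsilon)^d|D_n|$. Integrating over $K_n$, and using (5.13) on its complement, we find

$$\Big|N\int\Gamma\,d\mu-R_\kappa\int_{D_n}\sigma^2dx\Big|\le(C\varepsilon+o(1))\,|D_n|.$$

Since $\varepsilon$ is arbitrary, (5.14) follows. ∎

*Proof of Corollary 3.5.* The function $\varphi_E$ satisfies (H1), and it satisfies (H2) if $\varphi$ does. The two estimators share $\Sigma$, and hence $\mathcal B$. By (3.5), the ratio in (3.6) equals $[R_1(\varphi)/R_2(\varphi_E)]^{4/(d+4)}$. This quantity is invariant under linear changes of $u$, so we may take $\Sigma$ to be the identity. Direct integration then gives

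$$R_2(\varphi_E)=\frac{2(d+2)}{\omega_d(d+4)^{1+d/2}}.$$

Define $a$ by $\omega_da^d=\int\varphi$. Since $0\le\varphi\le1$,

$$0\le\int(|u|^2-a^2)\big(\varphi-\mathbb 1_{S(0,a)}\big)\,du=\Big(d-\frac{d\,a^2}{d+2}\Big)\int\varphi.$$

Thus $a^2\le d+2$, with equality exactly when $\varphi=\mathbb 1_{S(0,a)}$ almost everywhere. Therefore $R_1(\varphi)\ge\omega_d^{-1}(d+2)^{-d/2}$, which proves the first inequality and its equality case. The second inequality is $(1+1/m)^m>2$ for $m=1+d/2>1$. ∎

We do not know whether (H7) can be removed from Theorem 3.2(b) when $d\ge2$.
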